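\documentclass[11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\renewcommand\leq{\leqslant}
\renewcommand\geq{\geqslant}
\newcommand\Min{\ensuremath{\mathsf{Min}}}
\newcommand\Max{\ensuremath{\mathsf{Max}}}
\newcommand\Val{\mathsf{Val}}
\newcommand\wait{\mathsf{wait}}
\newcommand\clip{\mathsf{clip}}
\newcommand\G{\mathcal G}
\newcommand\F{\mathcal F}
\newcommand\Z{\mathbb Z}
\newcommand\Ptr{\Pi^{\mathrm{tr}}}
\newcommand\Ploc{\Pi^{\mathrm{loc}}}
\newcommand\Pfin{\Pi^{\mathrm{fin}}}

\title[Simple priced timed games: a short solution and a counterexample]
{Simple Priced Timed Games: a Short Solution, and a Counterexample to
  the Pseudo-Polynomial Bound on Cutpoints}
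\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  Simple priced timed games have one clock, which ranges over $[0,1]$
  and is never reset, and arbitrary integer weights. The main theorem
  of Brihaye, Geeraerts, Haddad, Lefaucheux and Monmege (LMCS, 2022)
  asserts that their finite value functions are continuous and
  piecewise affine with pseudo-polynomially many cutpoints, and can be
  computed, with optimal strategies, in pseudo-polynomial time. We
  show that this theorem is false as stated: an acyclic game with
  $O(k)$ locations and non-negative integer weights of magnitude
  $O(k^2)$ can have $2^k$ cutpoints. We also give a short,
  self-contained proof of a corrected theorem. All the qualitative
  assertions hold, a game with $n$ locations has fewer than $16^n$
  cutpoints, and the value functions can be computed in time
  polynomial in the unary size of the game and the number of
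  cutpoints. So can optimal strategies, when no value is infinite.
\end{abstract}

\maketitle

\section{Introduction}

The design of a controller for a real-time system can be phrased as a
game against the environment. When the controller should also be
economical, a standard model is that of \emph{priced timed games}. Two
players, \Min\ and \Max, move a token between locations. The owner of
the current location picks a delay and then a transition. Delays are
charged at a rate that depends on the location, and each transition
has a fixed weight. Player \Min\ wants to reach a final location
cheaply, and \Max\ opposes this. We study \emph{simple} priced timed
games (SPTGs), whose only timing constraint is that the play lasts at
most one time unit, apart from \emph{urgent} locations where waiting
is forbidden. The value of a location is then a function of the
remaining time $u\in[0,1]$.

As an example, let \Min\ choose, in an urgent location, between the
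final costs $0$ and $1-2u$. The value is $\min(0,1-2u)$, and it has a
\emph{cutpoint} (a change of slope) at $u=1/2$. Now put in front of
this location a location of \Max\ with rate $-1$. If $u>1/2$, then
\Max\ does best to wait until half a time unit remains, and the value
is $\min(0,1/2-u)$. Waiting has tilted an affine piece and produced a
coefficient that is not an integer. The question is how many pieces
can arise when this effect is repeated.

\subsection*{Related work}
Algorithms for priced timed games go back to~\cite{ABM04,BCFL04}.
Exact solving is undecidable with three clocks~\cite{BBM06}, although
values can be approximated when time is bounded~\cite{VO26}. One-clock
games with non-negative weights were solved by reduction to
SPTGs~\cite{BLMR06,Rut11,HIM13}. In that setting, Hansen, Ibsen-Jensen
and Miltersen~\cite{HIM13} gave a sweep-line algorithm and a bound of
$12^n$ cutpoints for $n$ locations. Fearnley, Ibsen-Jensen and
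Savani~\cite{FIS20} proved PSPACE-hardness and built SPTGs with
exponentially many cutpoints. Their weights are exponentially large
once scaled to integers, which leaves room for a pseudo-polynomial
bound.

SPTGs with arbitrary weights were first solved, in exponential time,
by Brihaye, Geeraerts, Haddad, Lefaucheux and Monmege~\cite{BGH15}.
The journal version~\cite[Theorem~3.4]{BGH22} strengthens both the
number of cutpoints and the running time to pseudo-polynomial. Its
proof uses a general determinacy theorem, a separate continuity
theorem, and an induction that makes the locations urgent one after
the other. Monmege, Parreaux and Reynier~\cite{MPR25} build on this
work to solve one-clock games with resets.

\subsection*{Contributions}
Our aim is a simple proof of~\cite[Theorem~3.4]{BGH22}. That statement
cannot be proved in full, because \emph{its pseudo-polynomial bounds
  are false}. Theorem~\ref{thm:lower} gives SPTGs with polynomially
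bounded weights and exponentially many cutpoints.

Theorem~\ref{thm:main} proves the rest of the statement, for all
SPTGs, with corrected bounds. The number of cutpoints is less than
$16^n$ whatever the weights, which is optimal up to the base of the
exponential. The running time is pseudo-polynomial on every class of
games where the number of cutpoints is. The proof builds a candidate
value function in one sweep and then checks it. Determinacy and
continuity come out of this check, and there is no induction on the
game.

Most tools of this proof are borrowed. The sweep, and the idea of
bounding its length by a lexicographic potential that counts the
locations of the two players with opposite signs, are
from~\cite{HIM13}. Our layers are a variant of the Dijkstra-like
procedure of~\cite{KBB08} that is used there. Value iteration with a
cut-off and switching strategies are from~\cite{BGHM17}, and the
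negative-cycle condition is from~\cite{BGH15,BGH22}. What we add is
that the sweep preserves this condition, so that negative weights
require little extra work. The counterexample follows~\cite{FIS20} in
doubling the number of pieces at each level. It replaces their tiny
transition weights by the tilting seen above, much as a frequency
doubler in a digital circuit combines a signal with a delayed copy of
itself.

\section{Simple priced timed games}

\subsection{Notations and definitions}
We use the model of~\cite{BGH22}, except that we record the remaining
time $u=1-\nu$ instead of the clock value $\nu$.

\begin{defi}
  An \emph{SPTG} $\G$ consists of a finite set
  $L=L_{\Min}\uplus L_{\Max}\uplus L_f$ of locations, those of $L_f$
  being \emph{final}; a set $L_u\subseteq L\setminus L_f$ of
  \emph{urgent} locations; transitions
  $\Delta\subseteq(L\setminus L_f)\times L$; weights
  $\pi\colon(L\setminus L_f)\cup\Delta\to\Z$; and, for each
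  $\ell\in L_f$, an affine \emph{final cost} $\varphi_\ell$ with
  rational coefficients. The weight of a location is also called its
  \emph{rate}.
\end{defi}

In a configuration $(\ell,u)\in L\times[0,1]$ with $\ell\notin L_f$,
the owner of $\ell$ picks a delay $t\in[0,u]$, with $t=0$ if $\ell$ is
urgent, and a transition $(\ell,\ell')$. This \emph{move} costs
$t\pi(\ell)+\pi(\ell,\ell')$ and leads to $(\ell',u-t)$. A play that
reaches $(\ell,u)$ with $\ell\in L_f$ stops, and its \emph{price} is
the total cost of its moves plus $\varphi_\ell(u)$. Infinite plays,
and plays stuck in a non-final location, have price $+\infty$.

Strategies may depend on the whole history. The \emph{upper value} of
a configuration is the infimum over strategies of \Min\ of the
supremum over strategies of \Max\ of the price. The \emph{lower value}
exchanges the two quantifiers, and is at most the upper value. The
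game is \emph{determined} if the two always agree. We then write
$\Val(\ell,u)$ for both, and $\Val(\ell)$ for the function
$u\mapsto\Val(\ell,u)$. A strategy is \emph{optimal} if it guarantees
the value from every configuration. To \emph{compute} a piecewise
affine function is to list its pieces.

We let $n=|L|$, and we write $\Ptr$, $\Ploc$ and $\Pfin$ for the
largest absolute value of a transition weight, of a rate, and of a
final cost on $[0,1]$. The delays of a play cost at most $\Ploc$ in
total. The weight of a path of $(L,\Delta)$ is the sum of the weights
of its transitions.

The only result we take for granted is the attractor construction on a
finite graph. It computes, in polynomial time, the locations from
which \Min\ can force a visit to $L_f$. On these locations it provides
a positional strategy of \Min, and a rank in $\{0,\dots,n\}$ that
decreases along this strategy and along all transitions of \Max. From
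the other locations, \Max\ can avoid $L_f$.

\subsection{Main results}

\begin{thm}\label{thm:main}
  Every SPTG $\G$ is determined. Each function $\Val(\ell)$ is
  constantly $+\infty$, constantly $-\infty$, or finite, continuous
  and piecewise affine. The number $\kappa$ of points of $(0,1)$ that
  are cutpoints of some value function is less than $16^n$. If no
  value is infinite, both players have optimal strategies. The value
  functions, and in that case optimal strategies, can be computed in
  time polynomial in $\kappa$, $\Ptr$, $\Pfin$ and the binary size
  of~$\G$.
\end{thm}

The statement of~\cite[Theorem~3.4]{BGH22} would follow if $\kappa$
were polynomial in the unary size of $\G$. This is not the case.

\begin{thm}\label{thm:lower}
  For every $k\geq1$ there is an acyclic SPTG with at most $24k+11$
  locations and all weights in $\{0,\dots,8k(k+2)\}$, in which some
  value function has at least $2^k$ cutpoints. The game has no urgent
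  location, and its only final location has final cost $0$.
\end{thm}

We prove Theorem~\ref{thm:main} in Sections~\ref{sec:base}
and~\ref{sec:sweep}. The proof of Theorem~\ref{thm:lower}, in
Section~\ref{sec:lower}, can be read independently.

\subsection{Proof strategy}
We shall carry a finite certificate from $u=0$ to $u=1$. Given
$x\in\mathbb R^L$, the \emph{slack} of a transition $(\ell,\ell')$ is
\[\pi(\ell,\ell')+x(\ell')-x(\ell)\,.\]
The transition is \emph{tight} if its slack is $0$. The vector $x$ is
\emph{balanced} if the transitions of \Min\ have slack $\geq0$ and
those of \Max\ have slack $\leq0$. Note that the weight of a cycle is
the sum of its slacks.

A \emph{choice} $p$ gives each non-final location either one of its
outgoing transitions or the symbol $\wait$, the latter being allowed
in non-urgent locations only. A path \emph{follows} $p$ if, whenever
it leaves a location $\ell$ of \Min, it does so by $p(\ell)$.

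\begin{defi}
  A \emph{certificate at $u$} is a pair $(x,p)$ of a rational vector
  and a choice such that:
  \begin{enumerate}
  \item[(C1)] $x$ is balanced, and $x(\ell)=\varphi_\ell(u)$ for
    $\ell\in L_f$;
  \item[(C2)] the transitions chosen by $p$ are tight;
  \item[(C3)] every cycle that follows $p$ has weight at most $-1$.
  \end{enumerate}
\end{defi}

Condition (C3) will always be obtained as follows.

\begin{lem}\label{lem:rank}
  Assume \textup{(C1)} and \textup{(C2)}. If some rank
  $L\to\mathbb N$ strictly decreases along the transitions chosen by
  $p$ and along all tight transitions of \Max, then \textup{(C3)}
  holds.
\end{lem}
\begin{proof}
  On a cycle that follows $p$, all slacks are $\leq0$. They are not
  all $0$, since the rank cannot decrease all around a cycle. So the
  weight is a negative integer.
\end{proof}

\section{SPTGs with no time left}\label{sec:base}

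We begin with $u=0$, where the game is untimed. This case also
identifies the infinite values.

\begin{prop}\label{prop:base}
  In time polynomial in $\Ptr$, $\Pfin$ and the size of $\G$, one can
  compute a vector $v\in(\mathbb Q\cup\{\pm\infty\})^L$ and a choice
  $p_0$ on the locations where $v$ is finite, such that:
  \begin{enumerate}
  \item if $v(\ell)$ is infinite, the upper and lower values of
    $(\ell,u)$ equal $v(\ell)$ for all $u$;
  \item in the game $\G'$ obtained by deleting these locations, \Min\
    can force a visit to $L_f$ from everywhere, $(v,p_0)$ is a
    certificate at $0$, and $p_0$ never chooses $\wait$.
  \end{enumerate}
\end{prop}
\begin{proof}
  Define $\F(x)(\ell)=\varphi_\ell(0)$ for $\ell\in L_f$. For
  $\ell\in L_{\Min}$ (respectively, $L_{\Max}$), let $\F(x)(\ell)$ be
  the minimum (respectively, maximum) of $\pi(\ell,\ell')+x(\ell')$
  over the transitions leaving $\ell$, or $+\infty$ if there is none.
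  Let $v_0(\ell)$ be $\varphi_\ell(0)$ on $L_f$ and $+\infty$
  elsewhere, and let $v_{k+1}=\F(v_k)$. As $\F$ is monotone and
  continuous, this sequence decreases to a fixed point $v$. Put
  $B=n\Ptr+\Pfin$.

  \emph{Infinite entries.} By induction on $k$, we have
  $v_k(\ell)<+\infty$ if and only if \Min\ can force a visit to $L_f$
  within $k$ moves. Moreover, it can then ensure that the weight of
  the path plus $\varphi_{\ell'}(0)$, where $\ell'$ is the final
  location reached, is at most $v_k(\ell)$. Whatever the delays, the
  price is then at most $v_k(\ell)+\Ploc+2\Pfin$. This proves~(1). It
  also shows that $v(\ell)<+\infty$ implies $v_n(\ell)<+\infty$, and
  hence $v_n(\ell)\leq B$.

  \emph{Finite entries.} Since $v=\F(v)$, the vector $v$ is balanced
  in $\G'$, and each non-final location of $\G'$ has a tight
  transition. Also, no transition of \Min\ leads from $\G'$ to an
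  entry $-\infty$, so the attractor strategy of $\G$ is still
  available in $\G'$.

  The finite entries of all the $v_k$ lie in the set
  $S=\Z+\{\varphi_\ell(0)\mid\ell\in L_f\}$, which has at most $n$
  points in each interval $[a,a+1)$. So each $\ell$ of $\G'$ has a
  least index $k$ with $v_k(\ell)=v(\ell)$. Let $\ell$ be non-final,
  of index $k\geq1$. As $v\leq v_{k-1}$, any transition such that
  \[\pi(\ell,\ell')+v_{k-1}(\ell')\;\leq\;v(\ell)\;\leq\;
    \pi(\ell,\ell')+v(\ell')\]
  is tight and leads to a smaller index. If $\ell\in L_{\Min}$, this
  applies to a transition attaining the minimum in $v_k(\ell)$. If
  $\ell\in L_{\Max}$, it applies to every tight transition. Thus \Min\
  can force a visit to $L_f$ in the graph of tight transitions. Let
  $p_0$ be the attractor strategy of that graph, completed by
  arbitrary tight transitions for \Max. Lemma~\ref{lem:rank}
  gives~(2). Summing along a simple tight path to $L_f$ also gives
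  $|v(\ell)|\leq B$ in $\G'$.

  \emph{Computation.} Run the same iteration, but replace by $-\infty$
  each entry that falls below $-B$. The modified operator is monotone,
  is at most $\F$, and fixes $v$. So its iterates $v'_k$ are
  non-increasing and satisfy $v\leq v'_k\leq v_k$, and their limit is
  $v$. After step $n$, an entry can only change by decreasing within
  $(S\cap[-B,B])\cup\{-\infty\}$. The iteration therefore stabilises
  after $O(n^2(B+1))$ steps.
\end{proof}

Player \Min\ can leave $\G'$ only towards the value $+\infty$, and
\Max\ only towards $-\infty$. By~(1), any price that a player can
guarantee in $\G'$ can therefore be guaranteed in $\G$. It is thus
enough to prove Theorem~\ref{thm:main} for $\G'$, and in the next
section we assume that $\G=\G'$.

\section{Solving general SPTGs}\label{sec:sweep}

\subsection{The sweep}
Let $(x,p)$ be a certificate at $u<1$. We look for the slopes with
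which $x$ should evolve when $u$ grows.

Let $H_x$ be the graph of tight transitions, extended with a new
vertex $\ell^f$ and an edge $(\ell,\ell^f)$ for each non-urgent,
non-final $\ell$. We identify the choice $\wait$ in $\ell$ with this
edge. By (C2), every non-final location has an outgoing edge. The
other vertices are called \emph{sinks}. A sink $\ell\in L_f$ is given
the slope of $\varphi_\ell$, and a sink $\ell^f$ the slope
$\pi(\ell)$. We order the sinks by non-decreasing slope, once and for
all.

We now place the vertices in \emph{layers}
$\Lambda_1,\Lambda_2,\dots$. An unplaced non-final location is
\emph{ready} if it belongs to \Min\ and one of its successors in $H_x$
is placed, or if it belongs to \Max\ and all its successors in $H_x$
are placed. The rule is:
\begin{quote}
  If some locations are ready, together they form the next layer.
  Otherwise, the first unplaced sink forms the next layer. If there is
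  none, stop.
\end{quote}
The slope $s(\ell)$ of a placed non-final location is that of the last
sink placed before it. Thus $s$ is constant on each layer and
non-decreasing from one layer to the next. A non-final location
$\ell\in\Lambda_j$ was not ready one step earlier, so it has an edge
into $\Lambda_{j-1}$. We let $p'(\ell)$ be such an edge.

\begin{lem}\label{lem:step}
  All vertices are placed, and $(x,p')$ is a certificate at $u$.
  Every edge $(\ell,\ell')$ of $H_x$ satisfies
  \begin{equation}\label{eq:slopes}
    s(\ell)\leq s(\ell')\ \text{ if }\ell\in L_{\Min},\qquad
    s(\ell)\geq s(\ell')\ \text{ if }\ell\in L_{\Max},
  \end{equation}
  with equality for the edges chosen by $p'$.
\end{lem}
\begin{proof}
  Suppose that some vertices stay unplaced. They are not sinks, and
  they are not ready. So those of \Min\ have only unplaced successors,
  and those of \Max\ have at least one. They therefore contain a cycle
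  of tight transitions that follows $p$. Its weight is $0$, contrary
  to (C3).

  Let $\ell\in\Lambda_j$ be a non-final location. Layers
  $\Lambda_{j-1}$ and $\Lambda_j$ have the same slope, which gives the
  equality. If $\ell\in L_{\Max}$, all its successors lie in earlier
  layers. If $\ell\in L_{\Min}$, none lies before $\Lambda_{j-1}$,
  since $\ell$ would have been ready sooner. This
  gives~\eqref{eq:slopes}. Finally, Lemma~\ref{lem:rank} applies to
  $p'$, with the index of the layer as rank.
\end{proof}

Replacing $x$ by $x+ts$ adds $t(s(\ell')-s(\ell))$ to the slack of
$(\ell,\ell')$. By~\eqref{eq:slopes}, the slack of a tight transition
has the permitted sign for all $t\geq0$, and the transitions chosen by
$p'$ stay tight. The other slacks keep their sign for small $t$. So
there is a largest $t\in[0,1-u]$ such that $x+ts$ is balanced, this
$t$ is positive and rational, and $(x+ts,p')$ is a certificate at
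$u+t$.

The algorithm repeats this step. It starts from $u_0=0$ and the
certificate $(x_0,p_0)=(v,p_0)$. \emph{Round} $i\geq1$ takes place if
$u_{i-1}<1$, and goes as follows:
\begin{enumerate}
\item compute the layers of $H_{x_{i-1}}$, with their slopes $s_i$ and
  their choice $p_i$;
\item find the largest $t\leq1-u_{i-1}$ such that $x_{i-1}+ts_i$ is
  balanced;
\item let $u_i=u_{i-1}+t$ and $x_i=x_{i-1}+ts_i$.
\end{enumerate}
Each $(x_i,p_i)$ is a certificate at $u_i$. Since $t$ is maximal and
every round makes progress,
\begin{equation}\label{eq:change}
  s_{i+1}\neq s_i\quad\text{whenever } i\geq 1\text{ and }u_i<1\,.
\end{equation}

\subsection{The number of rounds}

\begin{lem}\label{lem:rounds}
  There is $N\leq16^n$ such that $u_N=1$.
\end{lem}
\begin{proof}
  The \emph{score} of a set $Y$ of vertices is
  $|Y\cap L_{\Min}|-|Y\cap L_{\Max}|$. The \emph{signature} of a round
  is the sequence of the scores of its layers. We show that signatures
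  increase strictly in the lexicographic order.

  Let $(\Lambda_j)$ and $(\Lambda'_j)$ be the layers of rounds $i$ and
  $i+1$. They differ, by~\eqref{eq:change}. Let $j$ be least with
  $\Lambda_j\neq\Lambda'_j$, let $X$ be the union of the earlier
  layers, and let $Y$ and $Y'$ be the sets of locations that are ready
  at this stage in the two rounds. Then $Y\neq Y'$. The edges chosen
  by $p_i$ belong to the graphs of both rounds, and each leads from a
  layer of round $i$ to the preceding one. Hence:
  \begin{itemize}
  \item if $\ell\in Y\cap L_{\Min}$, then $p_i(\ell)$ leads into $X$,
    so $\ell\in Y'$;
  \item if $\ell\in Y'\cap L_{\Max}$, then $p_i(\ell)$ leads into $X$
    while $\ell\notin X$, so $\ell\in\Lambda_j$, and thus $\ell\in Y$.
  \end{itemize}
  So $Y'$ has a strictly larger score than $Y$. These are also the
  scores of $\Lambda'_j$ and $\Lambda_j$, because a sink and the empty
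  set both score $0$.

  It remains to count signatures. List the vertices, of which there
  are at most $2n$, layer by layer. Record which positions hold a
  sink. For each of the other positions, of which there are at most
  $n$, record the owner and whether the position ends a layer. This
  determines the signature, so there are at most
  $2^{2n}\cdot4^n=16^n$ signatures.
\end{proof}

\subsection{Optimal strategies}
Let $I_0=\{0\}$ and $I_i=(u_{i-1},u_i]$ for $1\leq i\leq N$. Let
$V(\ell,\cdot)$ be the continuous function that interpolates linearly
between the values $V(\ell,u_i)=x_i(\ell)$. It equals $\varphi_\ell$
if $\ell$ is final. For $u\in I_i$, the vector $V(\cdot,u)$ is
balanced and the transitions chosen by $p_i$ are tight for it.

The \emph{canonical move} from a non-final configuration $(\ell,u)$,
with $u\in I_i$, is defined as follows. Take the largest $j\leq i$
such that $p_j(\ell)$ is a transition; it exists because $p_0$ never
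waits. Wait until the remaining time is $\min(u,u_j)$, which lies in
$I_j$, and then take $p_j(\ell)$. In an urgent location, $j=i$ and the
delay is $0$.

\begin{prop}\label{prop:verify}
  From every configuration $(\ell,u)$, player \Max\ guarantees a price
  at least $V(\ell,u)$ by playing canonical moves. Player \Min\
  guarantees a price at most $V(\ell,u)$ by playing canonical moves
  until the play has
  \[K=\Big\lceil n\big((N+2)(n\Ptr+1)+\Ploc+\Pfin-\min V\big)\Big\rceil\]
  moves, and its attractor strategy, without delays, afterwards.
\end{prop}
\begin{proof}
  The \emph{excess} of a move from $(\ell,u)$ to $(\ell',u')$ is its
  cost plus $V(\ell',u')-V(\ell,u)$, that is,
  \[\big[(u-u')\pi(\ell)+V(\ell,u')-V(\ell,u)\big]
    +\big[\pi(\ell,\ell')+V(\ell',u')-V(\ell,u')\big]\,.\]
  By~\eqref{eq:slopes} for the edge $(\ell,\ell^f)$, the slopes of
  $V(\ell,\cdot)$ are at most $\pi(\ell)$ in a non-urgent location of
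  \Min, and at least $\pi(\ell)$ in one of \Max. The second bracket is
  a slack. So both brackets are $\geq0$ for a move of \Min, and
  $\leq0$ for a move of \Max. Both vanish for a canonical move, which
  waits only where the slope is $\pi(\ell)$ and then takes a tight
  transition.

  The price of a play from $(\ell,u)$ that reaches $L_f$ is
  $V(\ell,u)$ plus the sum of its excesses. Other plays have price
  $+\infty$. This proves the claim for \Max. It also proves it for
  \Min\ on the plays that end within $K$ moves.

  Consider any other play of \Min's strategy. Group its first $K$
  transitions according to the interval $I_j$ that contains the
  remaining time when they are taken. This cuts them into at most
  $N+1$ paths, each of which follows a single choice $p_j$. Remove
  simple cycles from each path until at most $n$ transitions are left
  in it. At least $K/n-(N+1)$ cycles are removed, each of weight at
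  most $-1$ by (C3). The attractor strategy then ends the play within
  $n$ moves. So the price is at most
  \[(N+1)n\Ptr-\big(K/n-(N+1)\big)+n\Ptr+\Ploc+\Pfin\;\leq\;\min V\,.
    \qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  By Proposition~\ref{prop:verify}, the game is determined, $\Val=V$,
  and the two strategies are optimal. By~\eqref{eq:change}, the
  cutpoints are exactly $u_1,\dots,u_{N-1}$. So $\kappa=N-1<16^n$ by
  Lemma~\ref{lem:rounds}.

  After the computation of Proposition~\ref{prop:base}, the algorithm
  performs $\kappa+1$ rounds, each with polynomially many arithmetic
  operations. We bound the size of the numbers. Let $d$ be a common
  denominator of the coefficients of the final costs, so that all
  slopes and all entries of $x_0$ lie in $\frac1d\Z$. Let $Q$ be a
  common denominator of $u_{i-1}$ and $x_{i-1}$. If $u_i<1$, the step
  $t$ is a slack divided by a non-zero difference $m/d$ of two slopes,
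  so $Q|m|$ is a common denominator of $u_i$ and $x_i$. If $u_i=1$,
  then $Qd$ is one. Each round thus adds polynomially many bits to the
  denominators, while $|x_i(\ell)-x_0(\ell)|$ is bounded by the
  largest absolute value of a slope. Finally, the strategies are
  described by the $u_i$, the $p_i$, the attractor strategy and $K$.
\end{proof}

\section{Exponentially many cutpoints with small weights}
\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. Fix $k\geq1$, and let $A=4k$ and
$T=k+2$. We rescale the remaining time as $z=Tu$, and consider
functions of $z\in[0,T]$.

\subsection{From expressions to games}
For an integer $b\in\{0,\dots,A\}$, let
\[(D_bf)(z)=\max_{0\leq y\leq z}\big(f(y)-b(z-y)\big)\,.\]
A \emph{program} is a sequence of functions. Each is either an affine
function $\alpha z+\beta$, with integers $|\alpha|\leq A$ and
$|\beta|\leq AT$, or one of $\max(f,g)$, $\min(f,g)$ and $D_bf$, where
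$f$ and $g$ are earlier functions or opposites of earlier functions.

The function $(D_bf)(z)+bz$ is the running maximum of $f(z)+bz$. So if
$f$ is continuous and piecewise affine, then so is $D_bf$, and its
slopes are slopes of $f$ or equal to $-b$. It follows that all
functions of a program are continuous and piecewise affine, with
slopes in $[-A,A]$. In particular $D_A$ leaves them unchanged.

\begin{lem}\label{lem:program}
  For every program of length $m$ there is an acyclic SPTG with $2m+1$
  locations and weights in $\{0,\dots,2AT\}$ in which, for each
  function $f$ of the program, some location $\ell$ satisfies
  \begin{equation}\label{eq:rep}
    \Val(\ell,z/T)=f(z)+A(z+T)\qquad\text{for all }z\in[0,T]\,.
  \end{equation}
  No location is urgent, and the only final location has final cost
  $0$.
\end{lem}
\begin{proof}
  Say that $\ell$ \emph{represents} $f$ if~\eqref{eq:rep} holds. We
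  represent each function and its opposite, in the order of the
  program. The game is acyclic, so its values are given by backward
  induction.

  To represent $\alpha z+\beta$, take a location of \Max\ with rate
  $(A+\alpha)T$ and a transition of weight $AT+\beta$ to the final
  location. The rate is non-negative, so it is optimal to wait until
  the end. The opposite function is handled in the same way.

  Next, take a location of \Max\ with rate $(A-b)T$ and transitions of
  weight $0$ to locations that represent $f$ and $g$. Its value at
  $z/T$ is
  \[\max_{0\leq y\leq z}\big((A-b)(z-y)+\max(f,g)(y)+A(y+T)\big)\,,\]
  so it represents $D_b\max(f,g)$. Likewise, a location of \Min\ with
  rate $(A+b)T$ and transitions of weight $0$ to locations that
  represent $-f$ and $-g$ represents $-D_b\max(f,g)$. Taking $f=g$
  gives $\pm D_bf$, and taking $b=A$ gives $\pm\max(f,g)$. Finally,
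  $\min(f,g)=-\max(-f,-g)$.
\end{proof}

Adding $A(z+T)$ does not affect cutpoints. It is therefore enough to
find a program of length $12k+5$ in which some function has at least
$2^k$ cutpoints.

\subsection{Small constants}
We first produce the constants $\theta_i=A^{-2i}$ on the right-hand
part of $[0,T]$. Let $c_0=1$. For $0\leq i<k$, writing $r=i+1$, let
\[q_i=D_{A-1}\min\big(c_i,\,A(r-z)\big)\,,\qquad
  c_{i+1}=D_0\max\big(0,\,\min(q_i,\,z-r)\big)\,.\]

\begin{lem}\label{lem:constants}
  For $0\leq i\leq k$, we have $0\leq c_i\leq\theta_i$ on $[0,T]$, and
  $c_i=\theta_i$ on $[i+\frac12,T]$.
\end{lem}
\begin{proof}
  This is clear for $i=0$. Assume it for some $i<k$. We use twice that
  the minimum of two numbers is at most their average with
  coefficients $1/A$ and $(A-1)/A$. First,
  \[\min\big(c_i(y),A(r-y)\big)\leq\theta_i/A+(A-1)(r-y)\,,\]
  with equality at $y=r-\theta_i/A\geq i+\frac12$. Subtracting
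  $(A-1)(z-y)$ and maximising over $y\leq z$ gives
  $q_i(z)\leq\theta_i/A-(A-1)(z-r)$, with equality for $z\geq r$.
  Second,
  \[\min\big(q_i(z),z-r\big)\leq\frac{q_i(z)+(A-1)(z-r)}{A}
    \leq\frac{\theta_i}{A^2}=\theta_{i+1}\,,\]
  with equality at $z=r+\theta_{i+1}\leq r+\frac12$. Since $D_0$ is
  the running maximum, the claim for $c_{i+1}$ follows.
\end{proof}

\subsection{Doubling the number of pieces}
Write $\clip_i(h)=\max(-c_i,\min(c_i,h))$. Let
$f_0=\clip_0\big(A(z-k-1)\big)$ and, for $0\leq i<k$,
\[f_{i+1}=\clip_{i+1}\Big(\min\big(D_bf_i,\;D_b(-f_i)\big)\Big)
  \qquad\text{where }b=A-i-1\,.\]
By Lemma~\ref{lem:constants}, $|f_i|\leq\theta_i$ on $[0,T]$. On
$J=[k+\frac12,T]$, the operation $\clip_i$ is just truncation to
$[-\theta_i,\theta_i]$.

A \emph{plateau} of $f_i$ is an interval on which $f_i$ is constantly
$\theta_i$ or constantly $-\theta_i$. A \emph{ramp} of $f_i$ is an
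interval on which $f_i$ is affine, goes from one of these two values
to the other, and has a slope of absolute value at least $A-i$.
Figure~\ref{fig:double} shows how one ramp produces two.

\begin{figure}[tbp]
  \centering
  \begin{tikzpicture}[xscale=1.6,yscale=1.4]
    \draw[dotted] (-0.5,1.5) node[left] {$\theta_i$} -- (4.5,1.5);
    \draw[dotted] (-0.5,-1.5) node[left] {$-\theta_i$} -- (4.5,-1.5);
    \draw[dotted] (0,1.5) -- (0,-1.5) node[below] {$z_0$};
    \draw[dotted] (4,1.5) -- (4,-1.5) node[below] {$z_1$};
    \draw[gray] (0,1.5) -- (4,-1.5);
    \node[gray] at (3.2,-1.15) {$g$};
    \draw (0,-1.5) -- (4,1.5);
    \node at (3.15,1.15) {$-g$};
    \draw[dashed] (0,1.5) -- (4,-0.75) node[right] {$D_bg$};
    \draw[very thick] (-0.5,-0.1) -- (1.867,-0.1) -- (2.133,0.1)
      -- (2.489,0.1) -- (2.844,-0.1) -- (4.5,-0.1)
      node[right] {$f_{i+1}$};
  \end{tikzpicture}
  \caption{A ramp on which $g=\pm f_i$ decreases (not to scale). As
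    $D_bg$ decreases more slowly than $g$, it meets $-g$ at a positive
    height. Truncating their minimum leaves two ramps.}
  \label{fig:double}
\end{figure}

\begin{lem}\label{lem:double}
  For $0\leq i\leq k$, the interval $J$ is a concatenation of plateaus
  and of $2^i$ ramps of $f_i$.
\end{lem}
\begin{proof}
  The function $f_0$ has one ramp, of slope $A$, between two plateaus.
  Assume the claim for some $i<k$, and write $\theta=\theta_i$ and
  $b=A-i-1$. Then $b\geq3A/4$ and
  $\theta_{i+1}<\theta/(2A)<\theta/2$.

  We first show that, for $g\in\{f_i,-f_i\}$,
  \begin{equation}\label{eq:low}
    g(z)=-\theta\quad\text{implies}\quad(D_bg)(z)\leq-\theta/2\,.
  \end{equation}
  Indeed, for all $y\leq z$ we have both $g(y)\leq\theta$ and
  $g(y)\leq-\theta+A(z-y)$. Averaging with coefficients $1/4$ and
  $3/4$ gives $g(y)\leq-\theta/2+b(z-y)$, as required.
  By~\eqref{eq:low}, $f_{i+1}$ equals $-\theta_{i+1}$ on each plateau
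  of $f_i$ in $J$.

  Now let $[z_0,z_1]$ be a ramp of $f_i$ in $J$. Choose
  $g\in\{f_i,-f_i\}$ so that $g(z)=\theta-a(z-z_0)$ on this ramp, where
  $b+1\leq a\leq A$ and $z_1=z_0+2\theta/a$. Let $z\in[z_0,z_1]$.
  Since $g\leq\theta$ everywhere and $a>b$, the maximum that defines
  $(D_bg)(z)$ is attained at $y=z_0$, so
  \[(D_bg)(z)=\theta-b(z-z_0)\,.\]
  In the maximum that defines $(D_b(-g))(z)$, the points $y\leq z_0$
  contribute at most $-\theta/2$, by~\eqref{eq:low} for $-g$ at $z_0$.
  Among the points of $[z_0,z]$, the best is $y=z$. Hence $D_b(-g)$
  and $-g$ have the same truncation to $[-\theta_{i+1},\theta_{i+1}]$
  on the ramp. Truncation commutes with minima, so on $[z_0,z_1]$ the
  function $f_{i+1}$ is the truncation of
  \[\min\big(-\theta+a(z-z_0),\;\theta-b(z-z_0)\big)\,.\]
  This minimum starts at $-\theta$ and rises with slope $a$ to the
  height
  \[\theta\,\frac{a-b}{a+b}\;\geq\;\frac{\theta}{2A}\;>\;\theta_{i+1}\,.\]
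  It then falls with slope $-b$ to
  $\theta-2\theta b/a\leq-\theta/2<-\theta_{i+1}$. Both $a$ and $b$
  are at least $A-(i+1)$. So $[z_0,z_1]$ consists of three plateaus
  and two ramps of $f_{i+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  At the left endpoint of a ramp in $J$, the function $f_k$ has a
  global extremum and a non-zero right derivative. This endpoint lies
  in $(0,T)$, so it is a cutpoint. By Lemma~\ref{lem:double}, $f_k$
  has at least $2^k$ cutpoints.

  The program for $f_k$ starts with five functions: $0$, $c_0$,
  $A(z-k-1)$, and two for $\clip_0$. Each level adds seven functions
  for $c_{i+1}$ and five for $f_{i+1}$. Its length is thus $12k+5$,
  and we conclude by Lemma~\ref{lem:program}, as $2AT=8k(k+2)$.
\end{proof}

\begin{rem}
  These games have unary size polynomial in $k$. They contradict the
  bound of $O((\Ptr)^4n^9)$ cutpoints in~\cite[Theorem~5.13]{BGH22},
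  and no algorithm can list the pieces of their value functions in
  pseudo-polynomial time, although their weights are non-negative.

  The gap appears to lie in the proof of~\cite[Lemma~5.12]{BGH22}. It
  uses games $\G_{\{\ell_1,\dots,\ell_{i-1}\},r}$, in which some
  locations are made urgent and receive final costs that depend on the
  current endpoint $r$. The proof drops the index $r$, and applies
  bounds established for one fixed game (Lemmas~5.8 and~5.10 there) to
  games that change with $r$.

  The pseudo-polynomial running time is quoted
  in~\cite[Theorem~2.8]{MPR25}, so complexity estimates derived from
  it should be re-examined. Arguments that only need SPTGs to be
  solvable are not affected, nor is the exponential-time result
  of~\cite{BGH15}, which follows from Theorem~\ref{thm:main}.
\end{rem}

\section{Conclusion}

An SPTG with arbitrary integer weights can be solved by one untimed
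value iteration followed by one sweep, with a round for each interval
between cutpoints. The worst-case number of cutpoints is
$2^{\Theta(n)}$, both for unrestricted weights and for non-negative
weights of magnitude $O(n^2)$. Our lower bound concerns the size of
entire value functions. It leaves open the complexity of computing the
value of a single configuration when the weights are written in unary.

\end{document}
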